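# One Construction for the Strong Separations in Uniform Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform learner receives a description of a class of recursive functions and has to identify the members of that class. Zilles has shown that the usual inference criteria are strongly separated in this model: if $I'$ is more liberal than $I$, then one fixed set of descriptions, added to any uniformly $I$-learnable set, gives a set which is uniformly $I'$-learnable but not uniformly $I$-learnable. Here all cases of this theorem, for all three conventions on hypothesis spaces, are derived from one short construction. For every pair of criteria but one, the separating learner just returns the last function value it has read. The fixed description sets are even recursive.

## 1 Introduction

Inductive inference asks when a program for a recursive function can be found from a growing list of its values. Gold's identification in the limit [6] requires the conjectures to converge to a correct program. Other criteria bound the number of mind changes, insist on consistency with the data, or accept weaker forms of convergence, see [2, 3, 5]. In uniform learning a single strategy must succeed for many classes, given a description of the class at hand. Models of this kind are studied in [1, 7, 8], and [11] compares inference criteria for descriptions of finite classes.

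A strong separation in the sense of Case, Chen and Jain [4] says that everything learnable under a strict criterion can be enlarged to something learnable only under a liberal one. The main result of Zilles [12, Theorems 5 and 6] gives such separations for uniform learning. The enlargement is moreover a fixed recursively enumerable set of descriptions, each describing at most two functions. In [12] the proof is given for the pair (EX, BC) with unrestricted hypothesis spaces. The other cases of Theorem 5 are left to similar methods, and Theorem 6 is stated without proof. The subject is taken up again in the journal article [13], whose text was not available for comparison.

The purpose of this note is one complete argument for all these cases. Three things make it simpler than the argument in [12].

- *Function values are their own indices.* Each stage uses two fresh values $c$, and the candidate function ending in $c^\infty$ gets the index $c$. Nothing has to be encoded or decoded, and learnability can be read off the construction.
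- *The criterion only determines how a stage ends.* The opposing learner may be partial throughout. So no reduction to total learners is needed, and consistent learning, where that reduction fails, fits into the same construction.
- *The fixed points are padded.* This makes the description set recursive, and two learners are merged by a case distinction on the description.

Several ingredients are known. Searching two continuations for a mind change is the classical method for separating EX from BC, cf. [2, 5]. Its arrangement in a numbering with one limit function and two functions per stage is taken from [12]. So are the idea of abandoning a candidate once a hypothesis predicts it (Example 2 there) and the case distinction for recursive sets (Theorem 1 there). Functions whose values are programs for themselves are a standard device, see [5]. The observation that a consistent learner must distinguish different one-point extensions is also classical, cf. [3, 10]. The contribution here is their combination into a single proof. From the literature it uses only basic recursion theory.

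## 2 Preliminaries

Recursion-theoretic background can be found in [9], and the notation mostly follows [12]. $\mathcal P^n$ and $\mathcal R^n$ are the sets of $n$-place partial-recursive and total recursive functions, and $\mathcal R=\mathcal R^1$. A *numbering* $\psi\in\mathcal P^2$ lists the functions $\psi_j=\lambda x.\psi(j,x)$. Its *recursive core* is $\{\psi_j\mid j\in\mathbb N\}\cap\mathcal R$. Fix acceptable numberings $(\tau_j)_{j\in\mathbb N}$ of $\mathcal P^1$ and $(\varphi^b)_{b\in\mathbb N}$ of $\mathcal P^2$, and let $\mathcal R_b$ be the recursive core of $\varphi^b$.

A word $\alpha$ over $\mathbb N$ of length $|\alpha|$ is identified with a function on $\{0,\dots,|\alpha|-1\}$. Thus $\alpha\subseteq f$ says that $\alpha$ is an initial segment of $f$. The empty word is $\varepsilon$, and $f[n]=f(0)\cdots f(n)$. By $f=^*g$ it is meant that the partial functions $f$ and $g$ differ on only finitely many arguments.

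A *learner* is a partial-recursive map from nonempty words to $\mathbb N\cup\{?\}$. For convenience put $M(\varepsilon)={?}$ for every learner $M$, and let $\tau_?$ be the empty function.

**Definition 1.** *A learner $M$ $I$-learns $U\subseteq\mathcal R$ in a numbering $\eta$ iff, for every $f\in U$, all outputs $h_n=M(f[n])$ are defined and satisfy the condition for $I$ below. The output "?" is allowed only for $\mathrm{EX}_m$.*

- EX: *the $h_n$ converge to some $h$ with $\eta_h=f$.*
- $\mathrm{EX}_m$: *as for* EX; *moreover "?" occurs only before the first number, and from that number on the output changes at most $m$ times.*
- CONS: *as for* EX; *moreover $f[n]\subseteq\eta_{h_n}$ for all $n$.*
- BC: *$\eta_{h_n}=f$ for almost all $n$.*
- $\mathrm{BC}^*$: *$\eta_{h_n}=^*f$ for almost all $n$.*

The symbol $I$ also denotes the collection of all classes which some learner $I$-learns in some numbering. Finite classes belong to every $I$. Indeed, a learner can name the first member agreeing with the data or, for $\mathrm{EX}_m$, wait until only one such member is left.

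Write $I\prec I'$ if $I$ comes before $I'$ in one of the chains

$$\mathrm{EX}_0,\ \mathrm{EX}_1,\ \mathrm{EX}_2,\ \dots,\ \mathrm{EX},\ \mathrm{BC},\ \mathrm{BC}^*\qquad\text{and}\qquad \mathrm{EX}_0,\ \mathrm{CONS},\ \mathrm{EX},\ \mathrm{BC},\ \mathrm{BC}^*.$$

The recursion theorem is needed in the following standard form.

**Proposition 1.** *Let $\psi^{(i,b)}$ be numberings given effectively in $i,b\in\mathbb N$. Then some $\mathrm{fp}\in\mathcal R$ with recursive range satisfies $\varphi^{\mathrm{fp}(i)}=\psi^{(i,\mathrm{fp}(i))}$ for all $i$.*

*Proof.* The s-m-n theorem and padding give $s\in\mathcal R^2$ with $s(z,i)\ge i$ and $\varphi^{s(z,i)}_j=\varphi^z_{\langle z,i,j\rangle}$. Choose $e$ such that $\varphi^e_{\langle z,i,j\rangle}=\psi_j^{(i,s(z,i))}$ for all $z,i,j$, and put $\mathrm{fp}(i)=s(e,i)$. The range is recursive since $\mathrm{fp}(i)\ge i$. □

## 3 Uniform Learning and Unions

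A *meta-learner* $S$ is a learner with an additional input $b\in\mathbb N$, which is read as a description of $\mathcal R_b$.

**Definition 2** ([12]). *Let $J\subseteq I$. A set $B\subseteq\mathbb N$ belongs to $\mathrm{suit}(J,I)$ iff there is a meta-learner $S$ such that, for each $b\in B$, the class $\mathcal R_b$ lies in $J$ and is $I$-learned by $\lambda\sigma.S(b,\sigma)$ in some numbering, which may depend on $b$. Prescribing this numbering to be $\tau$ defines $\mathrm{suit}_\tau(J,I)$. Prescribing $\varphi^b$ defines $\mathrm{suit}_\varphi(J,I)$.*

Since $\varphi^b$-indices translate into $\tau$-indices effectively in $b$,

$$\mathrm{suit}_\varphi(J,I)\subseteq\mathrm{suit}_\tau(J,I)\subseteq\mathrm{suit}(J,I).\tag{1}$$

**Proposition 2.** *The following statements hold for* suit, *and likewise for $\mathrm{suit}_\tau$ and $\mathrm{suit}_\varphi$.*

1. *If $B,B'\in\mathrm{suit}(J,I)$ and $B$ is recursive, then $B\cup B'\in\mathrm{suit}(J,I)$.*
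2. *If $I\prec I'$, then $\mathrm{suit}(J,I)\subseteq\mathrm{suit}(J,I')$.*

*Proof.* For the first statement run the meta-learner for $B$ if $b\in B$, and the one for $B'$ otherwise.

For the second statement the same meta-learner works, with 0 in place of "?" if necessary, unless $(I,I')=(\mathrm{EX}_0,\mathrm{CONS})$. In that case every number returned is correct, so it suffices to replace each "?" by a consistent hypothesis. If $\tau$ or $\varphi^b$ is prescribed, search this numbering for an extension of the data. The search ends because the target function occurs in it. In the unrestricted model interleave the given numbering with $\tau$, double the original hypotheses, and search among the odd indices, which represent $\tau$. □

## 4 The Strong Separations

The following statement contains Theorems 5 and 6 of [12], where $B$ is only required to be recursively enumerable.

**Theorem 1.** *Let $I\prec I'$ and $I\neq\mathrm{BC}$. Then some set $B\subseteq\mathbb N$ has the following properties.*

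1. *$B$ is recursive.*
2. *$\operatorname{card}\mathcal R_b\le 2$ for every $b\in B$.*
3. *$B\cup B'\in\mathrm{suit}(I,I')\setminus\mathrm{suit}(I,I)$ for every $B'\in\mathrm{suit}(I,I)$.*

*For $\mathrm{suit}_\tau$ and $\mathrm{suit}_\varphi$ the same holds with $\operatorname{card}\mathcal R_b=1$, and there $I=\mathrm{BC}$ is allowed as well.*

*Proof.* Let $r=2$ for the statement on suit, and $r=1$ for the statements on $\mathrm{suit}_\tau$ and $\mathrm{suit}_\varphi$. Given an arbitrary learner $M$, a numbering $\psi$ is constructed on whose core $M$ fails.

*Construction of $\psi$.* The stages define words $\varepsilon=\alpha_0\subset\alpha_1\subset\cdots$, and $\psi_0$ is their union, which may be finite. Stage $k$ uses the two numbers in $C_k=\{2k+1,2k+2\}$ both as values and as indices. All functions are empty initially, and the construction starts in stage 0.

*Stage $k$.* Write $\alpha=\alpha_k$. Repeat steps 1 and 2 for $t=1,2,\dots$ until the search in step 2 succeeds. In round $t$ a condition is *confirmed* if all computations in it halt within $t$ steps and their results satisfy it.

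1. Extend $\psi_c$ to $\alpha c^t$ for each *active* $c\in C_k$. If $r=2$, both numbers are active. If $r=1$, only one is: $2k+2$ if $\tau_{M(\alpha)}(|\alpha|)=2k+1$ is confirmed, and $2k+1$ otherwise.

2. Search for $c\in C_k$ and $u\in\{1,\dots,t\}$ for which the condition in the table is confirmed. The least such pair, if there is one, defines $\alpha_{k+1}$.

| $I$ | condition | $\alpha_{k+1}$ |
|---|---|---|
| $\mathrm{EX}$ | $M(\alpha c^u)\ne M(\alpha)$ | $\alpha c^t$ |
| $\mathrm{EX}_m$ | $M(\alpha c^u)\ne M(\alpha)$ and $k\le m$ | $\alpha c^t$ |
| $\mathrm{CONS}$ | $M(\alpha c)\ne M(\alpha)$ | $\alpha c$ |
| $\mathrm{BC}$ | $\tau_{M(\alpha c^u)}(\lvert\alpha c^u\rvert)=c$ | $\alpha c^u$ |

Once $\alpha_{k+1}$ is defined, each $\psi_d$ with $d\in C_k$ copies $\psi_0$ on all its remaining arguments, with one exception. If the word assigned to $\psi_d$ so far is not an initial segment of $\alpha_{k+1}$, then $\psi_d$ stays undefined on the first remaining argument. Go to stage $k+1$. *End stage $k$.*

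The copying runs in parallel with the later stages, so a program for $\psi$ is obtained effectively from a program for $M$. Let $U$ be the recursive core of $\psi$. *End construction of $\psi$.*

*Claim 1.* One of the following cases occurs.

- *Case (i).* All stages end, and $U=\{\psi_0\}$.
- *Case (ii).* Some stage $k$ never ends, and $U$ consists of exactly $r$ functions, each of the form $\psi_c=\alpha_kc^\infty$ with $c\in C_k$. If $r=1$, then $\tau_{M(\alpha_k)}(|\alpha_k|)$ is undefined or different from this $c$.

Every $\psi_d$ from a finished stage satisfies $\psi_d=^*\psi_0$, and it either equals $\psi_0$ or is not total. If all stages end, then $\psi_0$ is total, which gives Case (i). If stage $k$ never ends, then $\psi_0$ is finite, and hence so are all $\psi_d$ with $d\notin C_k$. The set of active numbers changes at most once in stage $k$, so step 1 gives Case (ii).

*Claim 2.* If $I'$ directly follows $I$ in one of the two chains, then a learner independent of $M$ $I'$-learns $U$ in $\psi$.

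Let $T(f[n])=f(n)$. In Case (ii), $T$ converges on $\psi_c=\alpha_kc^\infty$ to the correct index $c$ after exactly $k$ mind changes. Moreover:

$$\text{if $I$ is EX or $\mathrm{EX}_m$, then $\psi_c=\psi_0$ for every value $c$ of $\psi_0$.}\tag{2}$$

Indeed, if $c$ is chosen in round $t$ of stage $j$, then at that moment $\psi_c\subseteq\alpha_jc^t=\alpha_{j+1}$. Now consider the possible pairs.

- $(\mathrm{EX}_m,\mathrm{EX}_{m+1})$. Stage $m+1$ cannot end, so Case (ii) holds with $k\le m+1$.
- $(\mathrm{EX}_0,\mathrm{CONS})$. Again Case (ii) holds. By (2), $T$ is consistent on the initial segments of $\alpha_k$, and afterwards it is correct.
- $(\mathrm{EX},\mathrm{BC})$. Only Case (i) is left, where every hypothesis of $T$ is correct by (2).
- $(\mathrm{BC},\mathrm{BC}^*)$. Only Case (i) is left, where every hypothesis $c$ of $T$ satisfies $\psi_c=^*\psi_0$.
- $(\mathrm{CONS},\mathrm{EX})$. Here $\psi_0$ never repeats a value. So return 0 until a value is repeated, and follow $T$ from then on. This converges correctly in both cases.

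*Claim 3.* $M$ does not $I$-learn $U$ in $\eta$, where $\eta=\tau$ if $r=1$, and $\eta$ is any numbering if $r=2$.

Suppose it does. Then $M$ is defined on all initial segments of members of $U$.

First let $I\ne\mathrm{BC}$. In every finished stage $j$ the output of $M$ changes somewhere between $\alpha_j$ and $\alpha_{j+1}$. Since $M$ converges, Case (ii) holds. Put $h=M(\alpha_k)$. Then

$$\eta_h(|\alpha_k|)=c\quad\text{whenever }\alpha_kc^\infty\in U,\tag{3}$$

for the following reasons.

- For CONS, the fact that stage $k$ never ends gives $M(\alpha_kc)=h$, and consistency yields (3).
- For EX, and for $\mathrm{EX}_m$ with $k\le m$, the same fact gives $M(\alpha_kc^u)=h$ for all $u$. Hence $\eta_h=\alpha_kc^\infty$.
- For $\mathrm{EX}_m$ with $k=m+1$, the output has changed at least $m+1$ times up to $\alpha_k$, and only one of these changes is from "?". So it cannot change again, and $\eta_h=\alpha_kc^\infty$.

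If $r=2$, then (3) assigns two different values to $\eta_h(|\alpha_k|)$. If $r=1$, then (3) contradicts Claim 1.

Now let $I=\mathrm{BC}$, so that $\eta=\tau$. In Case (ii), any correct hypothesis $M(\alpha_kc^u)$ with $u\geq1$ for the function $\alpha_kc^\infty\in U$ would end stage $k$. In Case (i), every hypothesis $M(\alpha_{k+1})$ is wrong at the argument $|\alpha_{k+1}|$, because its value there lies in $C_k$, whereas that of $\psi_0$ lies in $C_{k+1}$. So $M$ fails in both cases, and Claim 3 is proved.

*Definition of $B$.* Let $S_0,S_1,\dots$ be an effective list of all meta-learners. Let $\psi^{(i,b)}$ be the numbering constructed from $M=\lambda\sigma.S_i(b,\sigma)$. Choose fp by Proposition 1 and let $B$ be its range. *End definition of $B$.*

*Properties 1 and 2.* These are given by Proposition 1 and Claim 1, which shows $1\le\operatorname{card}\mathcal R_b\le r$ for all $b\in B$.

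*Property 3.* Let $B'$ be suitable for $(I,I)$ in the model considered. The cores described by $B$ are finite and thus belong to $I$. Hence Claim 2 and Proposition 2.2 give $B\in\mathrm{suit}_\varphi(I,I')$. By (1) and Proposition 2, the union $B\cup B'$ is suitable for $(I,I')$.

On the other hand, by Claim 3 each $S_i$ fails to $I$-learn $\mathcal R_b$ from the description $b=\mathrm{fp}(i)\in B$. For $r=2$ it fails in every numbering, so $B\cup B'\notin\mathrm{suit}(I,I)$. For $r=1$ it fails in $\tau$, so $B\cup B'\notin\mathrm{suit}_\tau(I,I)$, and by (1) also $B\cup B'\notin\mathrm{suit}_\varphi(I,I)$. □

The set $B$ depends only on $I$ and $r$. Thus one set separates $I$ from all more liberal criteria at once, and the same set serves for $\mathrm{suit}_\tau$ and $\mathrm{suit}_\varphi$. The learners in Claim 2 never inspect the description, which the merged strategy needs only to decide whether $b\in B$ and to run the learner for $B'$. Finally, the two values of $r$ cannot be avoided. If hypothesis spaces are unrestricted, the only member of a singleton core can be given the index 0, so descriptions of singletons yield no separation in that model.
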